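\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dz}[1]{\|#1\|_{\ZZ}}
\newcommand{\Tl}{T_{\rm low}}
\newcommand{\Th}{T_{\rm high}}

\title{\bf \Large THE COMPLEXITY OF TIME OPTIMAL SIMULTANEOUS CONTROL OF TWO, THREE AND FOUR QUBITS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine, for every fixed $N$, how hard it is to find the minimum time at which $N$ non-interacting qubits, with possibly different Larmor frequencies and independent bounded controls, can reach given gates simultaneously. The data and the tolerance on the final gates are rational numbers with $L$ bits in all. For two qubits the problem can be solved in time polynomial in $L$. For three qubits it is NP-hard, but it can be solved within a factor $1+\delta$ in time polynomial in $L$ and $1/\delta$. For four or more qubits it is NP-hard even within a factor exponential in $L$. The lower bounds use distinct frequencies and an exponentially small tolerance. Both the algorithms and the lower bounds come from the shape of the reachable sets on $SU(2)$.
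\end{abstract}

\section{Introduction}

In \cite{AD}, Albertini and D'Alessandro studied how to drive $N$ two level quantum systems ({\it qubits}), each with its own bounded control, to prescribed gates at the same instant and as early as possible. The minimum time problem for one qubit had been solved in \cite{AD0}, \cite{Rom}. That solution is not enough for several qubits, because the drift can carry a gate out of the reachable set after it has entered it. The times at which a qubit can be at its target form a sequence of {\it windows}, and one needs the first time $T^*$ that lies in a window of every qubit.

The algorithm of \cite{AD} starts from the largest of the individual minimum times, $\Tl$. As long as some qubit is not ready, it advances to the next window of that qubit. It stops at the latest at the time $\Th$ at which every qubit can reach every gate. The number of steps can be exponential in the length $L$ of the data, already for two qubits (Example \ref{slow}). Since the qubits do not interact and the reachable sets are explicit, one might expect that a better search would be efficient, at least for a fixed number of qubits.

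The goal of this paper is to show exactly how far this expectation holds. We allow different Larmor frequencies, and we require the gates to be reached within a tolerance $\epsilon$ that is written in binary as part of the data. For {\it two} qubits there is a polynomial time algorithm (Theorem \ref{two}). For {\it three} qubits the problem is NP-hard (Theorem \ref{three}), although it has a fully polynomial approximation scheme (Theorem \ref{fptas}). For {\it four} qubits it is NP-hard even to tell whether $T^*$ is close to $\Tl$ or close to $\Th$, when these two bounds are exponentially far apart (Theorem \ref{four}). The hard instances have distinct frequencies and an exponentially small $\epsilon$. The second feature cannot be avoided when $N$ is fixed (Remark \ref{precision}).

The width of the windows of a qubit is first a concave and then a convex function of time. We show that a concave and a convex width can be matched, so that two qubits are ready together only in very short intervals whose positions follow a parabola. A third qubit then tests whether the parabola passes through an integer point. On the other hand, the third derivative of the width is always nonnegative, so this matching cannot persist. For three qubits, this is what makes approximation possible.

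Later work on simultaneous control treated a joint bound on the fields \cite{ADKP} and a field common to two spins \cite{Ji}. Hardness results in quantum control are known for the synthesis of entangling gates on a growing number of qubits \cite{BHK} and for problems that encode Diophantine equations in the available controls \cite{BP}. For periodic windows of constant width, finding a common point is NP-hard when the number of periods is part of the input \cite{DJK}, while for a fixed number it is polynomial by Lenstra's theorem \cite{Len}. We know of no earlier result on the complexity of the problem of \cite{AD} for a fixed number of qubits. Our reduction starts from the theorem of Manders and Adleman on quadratic congruences \cite{MA}. Reading that theorem as a statement about integer points between two parabolas is a known idea in integer programming (see \cite[Example 22]{HG}). Our algorithms use Lenstra's method of branching on a flat direction, applied here to sets that are not convex.

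The paper is organized as follows. Section \ref{Prob} states the problem. In section \ref{Win} we derive the width of the windows and its convexity properties. Section \ref{Low} contains the lower bounds for three and four qubits, and section \ref{Alg} the algorithms for two and three qubits. An approximation lemma is proved in the appendix.

\section{The minimum time synchronization problem}\label{Prob}

For $j=1,\ldots,N$, consider the system on $SU(2)$
\begin{equation}\label{model}
\dot X_j=i\left(2\pi\nu_j\sigma_z+u_{x,j}\sigma_x+u_{y,j}\sigma_y\right)X_j,\qquad X_j(0)={\bf 1},
\end{equation}
where $\sigma_{x,y,z}$ are the Pauli matrices and the measurable controls satisfy $u_{x,j}^2+u_{y,j}^2\leq\gamma_j^2$. This is the model of \cite{AD}, in the time variable called $t$ there. In \cite{AD} each drift is normalized to $2\pi\nu_j=1$, and different Larmor frequencies are absorbed in the bounds $\gamma_j$. Since this normalization also rescales the time of each qubit separately, we keep the $\nu_j$ explicit. The algorithm of \cite{AD} applies to (\ref{model}) without change.

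We write the $(1,1)$ entry of the desired final condition $X_{f,j}$ as
\[
\sqrt{1-s_j^2}\;e^{2\pi i\theta_j},\qquad 0\leq s_j\leq1 .
\]
The phase of the off-diagonal entries plays no role, because it can be adjusted by rotating the control. A time $T\geq0$ is {\bf feasible} for qubit $j$ if some control gives $X_j(T)=X_{f,j}$. It is {\bf $\epsilon$-feasible} for qubit $j$ if some control gives $\|X_j(T)-X_{f,j}\|\leq\epsilon$ in operator norm. When no qubit is named, we mean all of them. The least feasible time is $T^*$. By \cite{AD},
\[
\Tl\leq T^*\leq\Th:=\frac{\pi}{\min_j\gamma_j},
\]
where $\Tl$ is the largest of the $N$ individual minimum times.

An {\it instance} consists of rational numbers $\nu_j$, $\gamma_j>0$, $s_j$, $\theta_j$ and $\epsilon\in(0,1)$. Its total length in bits, including that of $\epsilon$, is $L$. To solve the {\bf synchronization problem within a factor} $R\geq1$ is to output a rational $\epsilon$-feasible time $T\leq RT^*$. When no factor is mentioned, $R=1$. Once $T$ is known, the controls are designed one qubit at a time as in \cite{AD}. Allowing the tolerance $\epsilon$ avoids exact comparisons of transcendental numbers, and it only strengthens the lower bounds.

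\section{Properties of the windows}\label{Win}

Let $d(U)$ be the minimum time to reach $U\in SU(2)$ for system (\ref{model}) with $\nu=0$ and $\gamma=1$. Then $d(UV)\leq d(U)+d(V)$ and $d(U^{-1})=d(U)$. We use two results from \cite[section 4, Theorem 1 and its proof]{AD}; for the second see also \cite[Theorem 2]{BR}.
\begin{itemize}
\item $T$ is feasible for qubit $j$ if and only if $d(e^{-2\pi i\nu_jT\sigma_z}X_{f,j})\leq\gamma_jT$.
\item If $\rho>0$, $\beta\in\RR$, $a:=\sqrt{\rho^2+\beta^2}\leq\pi$, and the $(1,1)$ entry of $U$ is
\begin{equation}\label{front}
e^{i\beta}\Big(\cos a-i\frac{\beta}{a}\sin a\Big),
\end{equation}
then $d(U)=\rho$.
\end{itemize}

For $0<s<1$, define $w_s$ on $[\arcsin s,\pi-\arcsin s]$ parametrically by
\begin{equation}\label{defw}
\rho=\frac{sa}{\sin a},\qquad 2\pi w_s(\rho)=\arccos\frac{\cos a}{\sqrt{1-s^2}}-\sqrt{a^2-\rho^2},
\end{equation}
where $a$ runs over the same interval. Let $2\pi w_0(\rho):=\pi-\sqrt{\pi^2-\rho^2}$ on $[0,\pi]$. For all $s\in[0,1]$, set $w_s(\rho):=\frac12$ when $\rho\geq\pi-\arcsin s$.

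In (\ref{defw}), the derivative of the arccosine with respect to $a$ is $a/\sqrt{a^2-\rho^2}$, and $d\rho/da=s(\sin a-a\cos a)/\sin^2a>0$. Therefore
\begin{align}
2\pi w_s'(\rho)&=\frac{\rho}{\sqrt{a^2-\rho^2}}=\frac{s}{\sqrt{\sin^2a-s^2}},\label{w1}\\
2\pi w_s''(\rho)&=\Big(1-\frac{s^2}{\sin^2a}\Big)^{-3/2}\frac{\cos a}{a\cos a-\sin a}.\label{w2}
\end{align}
We denote by $\dz{x}$ the distance from $x$ to the nearest integer, and we put
\[
\ell_j(T):=\nu_jT-\theta_j .
\]

\begin{proposition}\label{window}
If the $(1,1)$ entry of $U$ is $\sqrt{1-s^2}\,e^{2\pi i\theta}$, then $d(U)\leq\rho$ if and only if $\rho\geq\arcsin s$ and $\dz{\theta}\leq w_s(\rho)$. In particular, $T$ is feasible for qubit $j$ if and only if
\begin{equation}\label{feas}
\gamma_jT\geq\arcsin s_j\qquad\text{and}\qquad\dz{\ell_j(T)}\leq w_{s_j}(\gamma_jT).
\end{equation}
\end{proposition}

\begin{proof}
Let $0<s<1$. With $a,\rho$ as in (\ref{defw}) and $\beta=\pm\sqrt{a^2-\rho^2}$, the number (\ref{front}) has modulus $\sqrt{1-s^2}$ and argument $\mp2\pi w_s(\rho)$. By (\ref{w1}), $w_s$ increases strictly from $0$ to $\frac12$. Hence $d(U)$ is the first $\rho$ with $w_s(\rho)=\dz{\theta}$. For $s=0$ use $a=\pi$, and for $s=1$ use $a=\rho=\pi/2$.
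\end{proof}

In particular $d\leq\pi$, and $d(e^{i\chi\sigma_z})=\sqrt{|\chi|(2\pi-|\chi|)}$ for $|\chi|\leq\pi$.

\begin{proposition}\label{shape}
Let $0\leq s<1$. On $(\arcsin s,\pi-\arcsin s)$, both $w_s''(\rho)$ and $\rho\,w_s''(\rho)$ are increasing. If $s>0$, they change sign at $\rho=s\pi/2$.
\end{proposition}

\begin{proof}
The case $s=0$ is immediate. For $s>0$, the last factor in (\ref{w2}) equals $1/(a-\tan a)$. For $a>\pi/2$ both factors are positive and increasing, which gives the claim there. For $a<\pi/2$ we have $w_s''<0$ and
\[
2\pi\rho\,|w_s''(\rho)|=\Big(1-\frac{s^2}{\sin^2a}\Big)^{-3/2}\cdot\frac{s}{\sin a}\cdot\frac{1}{\frac{\tan a}{a}-1}.
\]
All three factors decrease. So $\rho|w_s''|$ decreases, and then so does $|w_s''|$.
\end{proof}

\begin{lemma}\label{holder}
We have $|d(U)-d(V)|=O(\|U-V\|^{1/2})$. Consequently, if $T$ is $\epsilon$-feasible for qubit $j$, then (\ref{feas}) holds with $\gamma_jT$ replaced by $\gamma_jT+O(\sqrt\epsilon)$. The constants are absolute.
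\end{lemma}

\begin{proof}
Write $UV^{-1}=e^{i\chi\sigma_z}W$, where $W$ has $(1,1)$ entry $\sqrt{1-s^2}$, and $|\chi|$ and $s$ are $O(\|U-V\|)$. Then $|d(U)-d(V)|\leq d(UV^{-1})\leq\sqrt{2\pi|\chi|}+\arcsin s$.
\end{proof}

\begin{example}\label{slow}
Take two qubits with $\nu_1=\nu_2=1$, the same bound $\gamma$, and targets ${\bf 1}$ and $-{\bf 1}$. A feasible time needs $w_0(\gamma T)\geq\frac14$, so $T^*\geq\sqrt3\pi/(2\gamma)$. The first qubit is ready at every integer and the second at every half-integer. Thus the algorithm of \cite{AD} starts below $1$ and advances by at most $1$ in each step. It makes at least $\sqrt3\pi/(2\gamma)-1$ steps, which is exponential in the length of $\gamma=2^{-k}$.
\end{example}

\section{Lower bounds}\label{Low}

We use the theorem of Manders and Adleman \cite{MA}: given positive integers $A,B,C$ in binary, it is NP-complete to decide whether
\begin{equation}\label{cong}
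x^2\equiv A\pmod B\qquad\text{for some integer }1\leq x\leq C .
\end{equation}
We may assume $A,C\leq B$.

\subsection{Three qubits}

\begin{theorem}\label{three}
For $N=3$ the synchronization problem is NP-hard, even when $s_1=s_2=s_3=\frac35$. More precisely, given an instance and a rational $\bar T$, it is NP-hard to distinguish the case $T^*\leq\bar T$ from the case where no time $T\leq\bar T$ is $\epsilon$-feasible.
\end{theorem}

We shall arrange that the windows of qubit 1 end, and those of qubit 2 begin, very near the times $\tau+Px+(x^2-A)/B$, $x=1,\ldots,C$, for suitable integers $\tau$ and $P$. Qubit 3 will be ready only very near the integers.

\begin{proof}
{\bf Construction.} Let $w:=w_{3/5}$. Its inflection point is $3\pi/10$, where $w=\frac1{20}$. Fix rationals $\rho_-<3\pi/10<\rho_+$ such that $\frac1{40}<w<\frac1{10}$ on $[\rho_-,\rho_+]$, and a positive integer $n$ with $\rho_\pm^2|w''(\rho_\pm)|>2/n^2$. Let $Q_0$ be a sufficiently large fixed perfect square divisible by $n$. All constants in $O(\cdot)$ below are independent of $A,B,C$ and $Q_0$. Define
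\[
Q:=Q_0B^2,\qquad P:=BQ^2,\qquad\tau:=\frac{B^2Q^3}{n},\qquad\mu:=\frac1{4BP},\qquad\epsilon:=Q^{-6}.
\]
Then $\tau$ is an integer, $n^2\tau^2=BP^3$, and $Q^{-3}=4\mu/Q_0$. We write $T=\tau+t$. For $0\leq t\leq2BP$ we have $t/\tau=O(1/Q)$.

By bisection, find rationals $\rho_1,\rho_2\in[\rho_-,\rho_+]$ with
\[
\rho_1^2w''(\rho_1)=\frac{2}{n^2}+O(1/Q),\qquad\rho_2^2w''(\rho_2)=-\frac2{n^2}+O(1/Q),
\]
and set $\gamma_j:=\rho_j/\tau$ for $j=1,2$. Let $\Lambda_j(t):=w(\rho_j)+\rho_jw'(\rho_j)t/\tau$. For $0\leq t\leq2BP$, Taylor's formula gives
\[
w(\gamma_1T)=\Lambda_1(t)+\frac{t^2}{BP^3}+O(Q^{-3}),\qquad
w(\gamma_2T)=\Lambda_2(t)-\frac{t^2}{BP^3}+O(Q^{-3}).
\]
By rounding the coefficients of the following affine functions, choose rational $\nu_j,\theta_j$ so that, on the same range,
\begin{align*}
\ell_1(T)&=\frac tP+\frac A{BP}-\mu+\Lambda_1(t)+O(Q^{-3}),\\
\ell_2(T)&=\frac tP+\frac A{BP}+\mu-\Lambda_2(t)+O(Q^{-3}).
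\end{align*}
With
\[
\psi(t):=\frac1P\Big(t-\frac{(t/P)^2-A}{B}\Big),
\]
we obtain
\begin{equation}\label{edges}
\begin{split}
\ell_1(T)-w(\gamma_1T)&=\psi(t)-\mu+O(Q^{-3}),\\
\ell_2(T)+w(\gamma_2T)&=\psi(t)+\mu+O(Q^{-3}).
\end{split}
\end{equation}
By (\ref{feas}), qubit $j\in\{1,2\}$ is ready exactly when the interval
\[
[\ell_j(T)-w(\gamma_jT),\ \ell_j(T)+w(\gamma_jT)]
\]
contains an integer. The length of this interval is between $\frac1{20}$ and $\frac15$.

For the third qubit take $\nu_3:=1$, $\theta_3:=0$, and a rational $\gamma_3$ with
\[
\tau+\frac P3\leq\frac{\arcsin(3/5)}{\gamma_3}\leq\tau+\frac P2 .
\]
Finally let $\bar T:=\tau+(C+\frac12)P$. All these numbers can be chosen with $O(\log Q)$ bits, and they are computed in polynomial time from (\ref{defw})--(\ref{w2}).

\medskip\noindent
{\bf If (\ref{cong}) holds, there is a feasible time in $[\tau,\tau+(C+\frac14)P]$.} Let $x$ be a solution and $t:=Px+(x^2-A)/B$. This is an integer with $|t-Px|\leq B$, so $P/2\leq t\leq(C+\frac14)P$ and qubit 3 is ready. Since $|t/P-x|\leq Q^{-2}$,
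\[
\psi(t)-x=\frac{x^2-(t/P)^2}{BP}=O(Q^{-4}).
\]
For large $Q_0$ the errors in (\ref{edges}) are much smaller than $\mu$. Hence $x$ lies in both intervals, and qubits 1 and 2 are ready too.

\medskip\noindent
{\bf If some $T\leq\bar T$ is $\epsilon$-feasible, then (\ref{cong}) holds.} By Lemma \ref{holder}, conditions (\ref{feas}) hold with $\gamma_jT+O(Q^{-3})$ in place of $\gamma_jT$. For qubit 3 the first condition gives $t\geq P/3-O(\tau Q^{-3})\geq P/4$. By (\ref{w1}), $w(\rho)=O(\sqrt{\rho-\arcsin(3/5)})$, so the second gives
\begin{equation}\label{clock}
\dz{t}=O(Q^{-1/2}).
\end{equation}
For qubits 1 and 2, by (\ref{edges}), there are integers
\[
k_1\in[\psi(t)-2\mu,\ \psi(t)+\tfrac14],\qquad k_2\in[\psi(t)-\tfrac14,\ \psi(t)+2\mu].
\]
They must be equal, say to $x$. Thus $|\psi(t)-x|\leq2\mu$, that is,
\begin{equation}\label{near}
\Big|t-Px-\frac{(t/P)^2-A}{B}\Big|\leq\frac1{2B}.
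\end{equation}
It follows that $|t/P-x|=O(B/P)=O(Q^{-2})$. Since $\frac14\leq t/P\leq C+\frac12$, we have $1\leq x\leq C$. Replacing $(t/P)^2$ by $x^2$ in (\ref{near}) costs $O(Q^{-2})$. Together with (\ref{clock}), this gives
\[
\Big\|\frac{x^2-A}{B}\Big\|_{\ZZ}\leq\frac1{2B}+O\Big(\frac{1}{B\sqrt{Q_0}}\Big)<\frac1B .
\]
Therefore $B$ divides $x^2-A$.
\end{proof}

\subsection{Four qubits}

A fourth qubit can forbid all times from $\bar T$ until almost $\Th$.

\begin{theorem}\label{four}
For every fixed $N\geq4$ there is $c>0$ such that it is NP-hard to distinguish between the following two cases:
\begin{enumerate}
\item $T^*\leq(1+2^{-cL})\Tl$ and $T^*\leq2^{-cL}\Th$;
\item no time $T\leq(1-2^{-cL})\Th$ is $\epsilon$-feasible.
\end{enumerate}
In particular, the synchronization problem is NP-hard within the factor $2^{cL-2}$.
\end{theorem}

\begin{proof}
Repeating a qubit changes nothing, so we take $N=4$. Keep the three qubits of the previous proof and add one with $s_4:=0$ and $\gamma_4:=1/(\tau\sqrt Q)$. This is the smallest of the four bounds, so $\Th=\pi\tau\sqrt Q$.

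Let $\rho_c:=\gamma_4(\tau+(C+\frac38)P)$. Let $\varphi$ be the affine function that agrees with $2\pi w_0$ at $\rho_c$ and at $\pi$. Its slope is $\sqrt{(\pi+\rho_c)/(\pi-\rho_c)}\in[1,2]$. We have $\varphi(\rho_c)\geq1/(2\pi Q)$ and $\rho_c-\gamma_4\tau=O(Q^{-3/2})$, so $0<\varphi\leq\pi$ on $[\gamma_4\tau,\pi]$. Choose rational $\nu_4,\theta_4$ with $O(\log Q)$ bits such that
\[
2\pi\ell_4(T)=\varphi(\gamma_4T)+O(Q^{-6}),\qquad0\leq T\leq\Th .
\]
By Lemma \ref{holder}, for $\tau\leq T\leq\Th$,
\begin{equation}\label{excess}
d(e^{-2\pi i\nu_4T\sigma_z}X_{f,4})-\gamma_4T=f(\gamma_4T)+O(Q^{-3}),
\end{equation}
where $f(\rho):=\sqrt{\varphi(\rho)(2\pi-\varphi(\rho))}-\rho$. The function $f$ vanishes at $\rho_c$ and $\pi$, and $f''\leq-1/\pi$. Therefore $f(\rho)-(\rho-\rho_c)(\pi-\rho)/(2\pi)$ is concave. It is nonpositive to the left of $\rho_c$ and nonnegative on $[\rho_c,\pi]$. Since $\gamma_4P=n/(BQ^{3/2})\geq Q^{-2}$, we get
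\[
\begin{array}{ll}
f(\gamma_4T)\leq-Q^{-2}/(16\pi)&\text{for }\tau\leq T\leq\tau+(C+\frac14)P,\\[3pt]
f(\gamma_4T)\geq Q^{-2}/(16\pi)&\text{for }\bar T\leq T\leq(1-1/Q)\Th .
\end{array}
\]
By (\ref{excess}) and Lemma \ref{holder}, times in the first range are feasible for qubit 4, and times in the second range are not $\epsilon$-feasible for it.

If (\ref{cong}) holds, the feasible time found for three qubits lies in the first range. Hence $T^*\leq(1+O(1/Q))\tau$, while $\Tl\geq\tau$ because of qubit 3. So $T^*\leq(1+Q^{-1/2})\Tl$ and $T^*\leq Q^{-1/2}\Th$. If (\ref{cong}) fails, the first three qubits exclude all $T\leq\bar T$, and the fourth excludes the remaining times up to $(1-1/Q)\Th$. Finally $L=O(\log Q)$, so $Q^{-1/2}\leq2^{-cL}$ for a suitable $c$.
\end{proof}

The form of the factor is optimal. If all targets are within $\epsilon$ of ${\bf 1}$, we may output $0$. If one of them is farther than $\epsilon/2$, then $T^*\geq2^{-O(L)}$, and rounding $\Th$ upward solves the problem within a factor $2^{O(L)}$.

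\section{Solution of the problem for two and three qubits}\label{Alg}

\begin{theorem}\label{two}
For $N\leq2$ the synchronization problem can be solved in time polynomial in $L$.
\end{theorem}

\begin{theorem}\label{fptas}
For $N=3$ and $0<\delta\leq1$, the synchronization problem can be solved within the factor $1+\delta$ in time polynomial in $L$ and $1/\delta$.
\end{theorem}

\subsection{General method}

We search for the integers $k_j$ nearest to $\ell_j(T^*)$. The vector $k\in\ZZ^N$ is first confined to a few hyperplanes. For $N=3$, each plane is then reduced to a few lines. On a line the problem can be solved directly. Two standard tools are used.

\begin{itemize}
\item[(T1)] (\cite{Len}, \cite[Theorem 18.7]{Sch}) Fix $n$. Mixed integer linear programs with $n$ integer variables are solvable in polynomial time. Given a rational polytope $Z\subset\RR^n$, one can find in polynomial time either an integer point of $Z$, or a primitive $m\in\ZZ^n$ such that $m\cdot x$ varies on $Z$ by at most a constant $c_n$.
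\item[(T2)] (Real root isolation, see \cite{BPR}.) Let $F_1,\ldots,F_r$ be continuous piecewise polynomial functions with rational data on a bounded rational interval, and let $\zeta>0$ be rational. In polynomial time one can cover the set where all $F_i\geq0$ by rational intervals of positive length on which all $F_i\geq-\zeta$. One can also find a rational point at which $F_1$ is within $\zeta$ of its maximum.
\end{itemize}

To work in rational arithmetic, we replace the widths by piecewise polynomials of the same shape. Put $\eta:=\epsilon/50$. The next lemma is proved in the appendix.

\begin{lemma}\label{spline}
In polynomial time one can compute rationals $\alpha_j\geq0$ and piecewise polynomial functions $p_j\in C^2[\alpha_j,\infty)$, with rational data, such that:
\begin{enumerate}
\item $p_j\geq\eta$, and $p_j(T)$, $p_j''(T)$ and $Tp_j''(T)$ are nondecreasing;
\item if $T$ is feasible for qubit $j$, then $T\geq\alpha_j$ and $\dz{\ell_j(T)}\leq p_j(T)$;
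\item if $T\geq\alpha_j$ and $\dz{\ell_j(T)}\leq p_j(T)+2\eta$, then $T$ is $\epsilon$-feasible for qubit $j$.
\end{enumerate}
\end{lemma}

Let $\alpha:=\max_j\alpha_j$, fix a rational $H\in[\Th,2\Th]$, and write $\ell=(\ell_1,\ldots,\ell_N)$. A {\bf solution} is a pair $(T,k)\in[\alpha,H]\times\ZZ^N$ with
\[
|\ell_j(T)-k_j|\leq p_j(T)\qquad\text{for all }j .
\]
A {\bf candidate} is a rational $T\geq\alpha$ with $\dz{\ell_j(T)}\leq p_j(T)+2\eta$ for all $j$. By Lemma \ref{spline}, $T^*$ is the time of a solution and every candidate is $\epsilon$-feasible. We call a rational interval $[t_-,t_+]\subset[\alpha,H]$ {\bf short} if $p_j(t_+)\leq2p_j(t_-)$ for all $j$.

\subsection{Hyperplanes and lines}

In this subsection $N$ is any fixed number.

\begin{lemma}\label{hyper}
Given a short interval $I$, one can compute in polynomial time at most one candidate and $O(1)$ hyperplanes $m\cdot k=b$, with $m$ primitive and $b\in\ZZ$, with the following property. For every solution $(T,k)$ with $T\in I$, either a candidate $\leq T$ has been computed, or $k$ lies on one of the hyperplanes.
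\end{lemma}

\begin{proof}
Let $I=[t_-,t_+]$. By (T1), minimize $T\in I$ subject to $k\in\ZZ^N$ and $|\ell_j(T)-k_j|\leq p_j(t_-)$ for all $j$. If there is a minimum $t'$, it is a candidate. Otherwise put $t':=t_+$. If $t'=t_-$ we are done. If not, the polytope
\[
Z:=\Big\{\ell(T)-\phi\ :\ t_-\leq T\leq\tfrac12(t_-+t'),\ |\phi_j|\leq p_j(t_-)\Big\}
\]
has no integer point, and (T1) gives a direction $m$. For every solution with $t_-\leq T\leq t'$, the vector $k$ lies in $\ell(t_-)+2(Z-\ell(t_-))$, because $I$ is short. Hence $|m\cdot k-m\cdot\ell(t_-)|\leq2c_N$.
\end{proof}

\begin{lemma}\label{line}
Given $k^0,q\in\ZZ^N$, one can compute in polynomial time a list of candidates that contains, for every solution $(T,k)$ with $k\in k^0+\ZZ q$, an element $\leq T$.
\end{lemma}

\begin{proof}
First fix a vector $k$. Apply (T2) with $\zeta=\eta$ to the functions $p_j+\eta\pm(\ell_j-k_j)$, and list the left endpoints of the intervals. They are candidates, and one of them is $\leq T$ whenever $|\ell_j(T)-k_j|\leq p_j(T)+\eta$ for all $j$. This settles the case $q=0$.

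For $q\neq0$ and $\sigma\geq0$, let
\[
F_\sigma(T):=\{y\in\RR\ :\ |\ell_j(T)-k_j^0-yq_j|\leq p_j(T)+\sigma\ \text{ for all }j\}.
\]
Intervals on a line have a common point if they meet pairwise. So $F_0(T)\neq\emptyset$ is equivalent to $O(N^2)$ piecewise polynomial inequalities in $T$. By (T2), we can cover the set of these $T$ by intervals $J$ on which $F_\eta(T)\neq\emptyset$. For each $J$, choose a rational $y_0\in F_\eta(\min J)$, and apply the first paragraph to $k^0+\lfloor y_0\rfloor q$ and $k^0+\lceil y_0\rceil q$.

Suppose that $(T,k^0+yq)$ is a solution with $T\in J$. On $J$ the sets $F_\eta(T')$ are nonempty intervals with continuous endpoints, so their union over $\min J\leq T'\leq T$ is an interval. It contains $y_0$ and the integer $y$, hence also $\lfloor y_0\rfloor$ or $\lceil y_0\rceil$. Therefore the list has an element $\leq T$.
\end{proof}

\subsection{Planes}

By Theorem \ref{three}, we cannot expect to pass from planes to lines at no cost. The next lemma does so at the cost of a small delay. It is the only step that needs the monotonicity of $p_j''$ and $Tp_j''$.

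\begin{lemma}\label{plane}
Let $N=3$ and let $0<\delta\leq1$ be rational. Let $I=[t_-,t_+]$ be short, with $t_-<t_+\leq(1+\delta)t_-$, and let $m\cdot k=b$ be a plane with $m$ primitive and $b\in\ZZ$. In time polynomial in the length of the data and in $1/\delta$, one can compute one of the following:
\begin{itemize}
\item a candidate $\leq(1+4\delta)t_-$;
\item a list of lattice lines that contains $k$ for every solution $(T,k)$ with $T\in I$ and $m\cdot k=b$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\bar p_j:=p_j+\eta$, $v_j:=|m_j|\bar p_j$ and $\lambda(T):=m\cdot\ell(T)-b$. The function $\lambda$ is affine. After splitting $I$ at a sign change of $\lambda$, and changing the sign of $(m,b)$ where needed, we may assume $\lambda\geq0$ on $I$. Define
\begin{gather*}
G:=v_1+v_2+v_3-\lambda,\\
S:=\{(T,\phi)\in[\alpha,\infty)\times\RR^3\ :\ m\cdot\phi=\lambda(T),\ |\phi_j|\leq\bar p_j(T)\text{ for all }j\}.
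\end{gather*}
The map $\Pi(T,\phi):=\ell(T)-\phi$ sends $S$ into the plane. Every solution in the plane comes from a point of $S$ with $G(T)\geq\eta$. Conversely, a rational point of $S$ with an integer image gives a candidate.

By (T2), cover $\{T\in I:G(T)\geq\eta\}$ by intervals $J\subset I$ on which $G\geq\eta/2$. It is enough to treat one such $J$. Let $T_0$ be its midpoint, $h>0$ its length, and $S_J$ the part of $S$ with $T\in J$. Compute rationals $g$ and $T_g\in J$ with $\max_JG\leq g\leq2G(T_g)$, and put
\[
M:=\sum_j|v_j''(T_0)|,\qquad r:=10g+Mh^2 .
\]
We shall find a polytope that contains the differences of points of $S_J$, and then fit a small copy of it into $S$.

We need an elementary fact. If $f\in C^2(J)$, $f''$ is nondecreasing and $0\leq f\leq g$, then
\begin{equation}\label{elem}
|f''(T_0)|\leq\frac{32g}{h^2},\qquad f'(T_0)\geq-\frac{8g}{h}.
\end{equation}
Indeed, $f''(T_0)$ lies between the second difference quotients, with step $h/4$, on the left and right halves of $J$. For the second inequality, let $\tilde f$ be the quadratic that agrees with $f$ at $T_0-h/2$, $T_0-h/4$ and $T_0$. The convex function $f'-\tilde f'$ has two zeros to the left of $T_0$, so
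\[
f'(T_0)\geq\tilde f'(T_0)=\frac2h\big(3f(T_0)-4f(T_0-h/4)+f(T_0-h/2)\big)\geq-\frac{8g}h .
\]
In particular, (\ref{elem}) holds for $f=G$.

\medskip\noindent
{\bf Step 1: the polytope.} Let $\Omega$ be the set of $(t,\xi)\in\RR\times\RR^3$ such that
\[
0\leq t\leq h,\qquad m\cdot\xi=\lambda't,\qquad|\xi_j|\leq4\bar p_j(t_-),\qquad|m_j\xi_j-v_j'(T_0)t|\leq r
\]
for all $j$. We claim that the difference of two points of $S_J$, the later minus the earlier, lies in $\Omega$. Only the last condition needs proof.

Let $\hat v_j$ be the Taylor polynomial of degree two of $v_j$ at $T_0$. Since $v_j'$ is convex,
\begin{equation}\label{mono}
v_j-\hat v_j\ \text{ is nondecreasing on }[\alpha,\infty).
\end{equation}
Across $J$, the sum of these three functions increases by
\[
G(\max J)-G(\min J)-hG'(T_0)\leq9g .
\]
So each of them varies by at most $9g$ on $J$. The quadratic term of $\hat v_j$ varies by at most $Mh^2$. Finally, on $S_J$ the numbers $v_j(T)-m_j\phi_j$ are nonnegative with sum $G(T)$, so each lies in $[0,g]$. Adding these three bounds proves the claim.

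\medskip\noindent
{\bf Step 2: a time at which $G$ is large.} We find a rational $T_1\in[t_-,(1+\delta)T_0]$ such that $\lambda(T_1)\geq0$ and
\begin{equation}\label{room}
r+Mh\,(h+|T_1-T_0|)\leq\frac{7000}{\delta}\,G(T_1).
\end{equation}
Let $K:=1152/\delta$. If $Mh^2\leq Kg$, take $T_1:=T_g$. The left side of (\ref{room}) is then at most $(10+3K)g\leq(20+6K)G(T_1)$, as required.

Now assume $Mh^2>Kg$, and take $T_1:=T_0+D$ with $D:=\delta T_0\geq h$. In this case $\lambda'>0$. Otherwise each $v_j$, being nondecreasing, would increase by at most $g$ across $J$, and (\ref{elem}) applied to $v_j-v_j(\min J)$ would give $Mh^2\leq96g$. Hence $\lambda(T_1)\geq0$.

For $T_0\leq T\leq2T_0$ put $u:=T_0/T$. Since $v_j''$ and $Tv_j''$ are nondecreasing,
\[
v_j''(T)\geq\max\{v_j''(T_0),\,u\,v_j''(T_0)\}=\frac{1+u}2\,v_j''(T_0)+\frac{1-u}2\,|v_j''(T_0)| .
\]
Summing over $j$ and using (\ref{elem}), we get
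\[
G''(T)\geq-\frac{32g}{h^2}+\frac{M(T-T_0)}{4T_0}.
\]
We integrate twice, using $G(T_0)\geq0$, (\ref{elem}) and $D\geq h$:
\[
G(T_1)\geq-\frac{8gD}h-\frac{16gD^2}{h^2}+\frac{MD^3}{24T_0}\geq MD^2\Big(\frac\delta{24}-\frac{24}K\Big)=\frac{\delta MD^2}{48}.
\]
The left side of (\ref{room}) is at most $4MD^2$, so (\ref{room}) holds.

\medskip\noindent
{\bf Step 3: a copy of $\Omega$ inside $S$.} Choose rationals $z_j$ with
\[
\min\{v_j(T_1),G(T_1)/3\}\leq z_j\leq v_j(T_1),\qquad z_1+z_2+z_3=G(T_1).
\]
This is possible because $0<G(T_1)\leq\sum_jv_j(T_1)$. Put $\phi_j^1:=(v_j(T_1)-z_j)/m_j$, or $\phi_j^1:=0$ if $m_j=0$. Then $m\cdot\phi^1=\lambda(T_1)$. With $\kappa:=\delta/21000$, we claim that
\begin{equation}\label{copy}
(T_1,\phi^1)+\kappa\Omega\subset S .
\end{equation}
Let $(t,\xi)\in\kappa\Omega$. The equation in the definition of $S$ holds, and $|\xi_j|\leq\bar p_j(t_-)\leq\bar p_j(T_1+t)$. This settles the indices with $\phi_j^1=0$. For the other indices, $m_j\phi_j^1>0$ and $z_j\geq G(T_1)/3$. The first of these facts gives $m_j(\phi_j^1+\xi_j)\geq-v_j(T_1+t)$. For the opposite bound we have
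\[
m_j(\phi_j^1+\xi_j)\leq v_j(T_1)-\tfrac13G(T_1)+v_j'(T_0)t+\kappa r,
\]
while (\ref{mono}) gives
\begin{align*}
v_j(T_1+t)&\geq v_j(T_1)+\hat v_j(T_1+t)-\hat v_j(T_1)\\
&\geq v_j(T_1)+v_j'(T_0)t-\kappa Mh\,(h+|T_1-T_0|).
\end{align*}
By (\ref{room}), $m_j(\phi_j^1+\xi_j)\leq v_j(T_1+t)$. This proves (\ref{copy}).

\medskip\noindent
{\bf Step 4: conclusion.} The image under $\Pi$ of the left side of (\ref{copy}) is a rational polygon in the plane $m\cdot k=b$. Choose coordinates that identify the integer points of this plane with $\ZZ^2$, and apply (T1). If it returns an integer point, linear programming gives a rational preimage in $S$. Its time is a candidate, and is at most $T_1+h\leq(1+4\delta)t_-$.

Otherwise we obtain a nonconstant affine function $\chi$ on the plane, with integer values at integer points, that varies by at most $c_2$ on the polygon. Since $0\in\Omega$, Step 1 shows that $\chi$ varies by at most $c_2/\kappa$ on $\Pi(S_J)$. We know one point of $S_J$, namely $T=T_0$ and $\phi_j={\rm sign}(m_j)\,\bar p_j(T_0)\lambda(T_0)/\sum_iv_i(T_0)$. So we can list $O(1/\delta)$ integers that include all integer values of $\chi$ on $\Pi(S_J)$. The corresponding level sets are the required lines.
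\end{proof}

\subsection{The algorithm}

The steps fit together as follows.

\medskip\noindent{\bf ALGORITHM}
\begin{enumerate}
\item Compute $\alpha$ and the functions $p_j$ of Lemma \ref{spline}.
\item Put $t_0:=\min\{H,\ \alpha+1/(1+\max_j|\nu_j|)\}$. Apply Lemma \ref{line}, with $q=0$, to the $O(1)$ integer vectors that are nearest to $\ell(T)$ for some $T\in[\alpha,t_0]$.
\item Divide $[t_0,H]$ into short intervals. If $N=3$, refine them so that $t_+\leq(1+\delta)t_-$.
\item Apply Lemma \ref{hyper} to each interval.
\item If $N=3$, apply Lemma \ref{plane} to each interval and each of its planes.
\item Apply Lemma \ref{line} to every line or point obtained.
\item Output the smallest candidate.
\end{enumerate}

\begin{proof}[Proof of Theorems \ref{two} and \ref{fptas}]
On $[\alpha,H]$ the functions $p_j$ are monotone and lie between $\eta$ and $2^{L^{O(1)}}$. So polynomially many short intervals suffice, and they are found by root isolation. The refinement for $N=3$ adds $O(L/\delta)$ intervals, because $H/t_0\leq2^{O(L)}$. The lemmas are nested to depth at most three, so the running time is as stated.

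The output is $\epsilon$-feasible, since it is a candidate. Consider the solution $(T^*,k)$, with $k$ nearest to $\ell(T^*)$. If $T^*\leq t_0$, step 2 gives a candidate $\leq T^*$. Otherwise, step 4 gives such a candidate or a hyperplane through $k$. For $N\leq2$ this hyperplane is a line or a point, and step 6 gives a candidate $\leq T^*$. For $N=3$, step 5 gives either a candidate $\leq(1+4\delta)T^*$ or a line through $k$, to which step 6 applies. Running the algorithm with $1/\lceil4/\delta\rceil$ in place of $\delta$ gives Theorem \ref{fptas}.
\end{proof}

\begin{remark}\label{precision}
For every fixed $N$, the synchronization problem can be solved in time polynomial in $L$ and $1/\epsilon$. Divide $[\alpha,H]$ into $O(N/\eta)$ intervals on which each $\min\{p_j,\frac12\}$ varies by at most $\eta$. On each interval, replace these functions by their values at the right endpoint and minimize $T$ by (T1). The least time found is a candidate $\leq T^*$. Thus, unless P${}={}$NP, Theorems \ref{three} and \ref{four} do not extend to tolerances $\epsilon\geq L^{-O(1)}$.
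\end{remark}

\section*{Appendix: Proof of Lemma \ref{spline}}

We drop the index $j$. Put $\gamma':=(1+\eta)\gamma$ and $f(T):=w_s(\gamma'T)$. If $s=1$, take a rational $\alpha\in[\pi/(2\gamma'),\pi/(2\gamma)]$ and $p:=\frac12$, and go to part 3 below.

Let $s<1$. The singular points of $w_s$ are $\pi-\arcsin s$ and, if $s>0$, $\arcsin s$. Choose rationals $\alpha<\alpha'$ such that
\[
\gamma\alpha\leq\arcsin s\leq\gamma'\alpha,\qquad\gamma'\alpha'<\pi-\arcsin s,\qquad f(\alpha')\geq\tfrac12-\eta,\qquad f''(\alpha')\geq0,
\]
and such that $[\gamma'\alpha,\gamma'\alpha']$ has distance at least $2^{-L^{O(1)}}$ from the singular points. This is possible by (\ref{defw})--(\ref{w2}), because $s$ is either $0$ or in $[2^{-L},1-2^{-L}]$, so that $d\rho/da$ lies between $2^{-O(L)}$ and $2^{O(L)}$. On this interval the same formulas allow us to evaluate $w_s$ and its first three derivatives to polynomially many bits in polynomial time, finding $a$ by bisection.

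\subsection*{1. Approximation of $f'''$.}

Let $s>0$, and let ${\cal A}:(1,\infty)\to(0,\pi)$ be the inverse of $a/\sin a$. It has a square root branch point at $1$, and it is holomorphic at every other point of $(1,\infty]$. By compactness, there is an absolute $c_0\in(0,\frac12)$ such that ${\cal A}$ is holomorphic and uniformly bounded on all the discs $|u'-u|<c_0(u-1)$, $u>1$.

Take $\rho_*\in[\gamma'\alpha,\gamma'\alpha']$ and let $\Delta$ be its distance from the singular points. Then $\Delta\leq\rho_*-s$. So on the disc $|\rho-\rho_*|<c_0\Delta$ the function $a^2-\rho^2$, with $a={\cal A}(\rho/s)$, is holomorphic and bounded by an absolute constant $c_*$. It has no zero there. Indeed, at a zero we would have $\sin a=\pm s$, so $a$ and $\rho=\pm a$ would be real, whereas the function is positive on the real diameter. Its value at the center is at least $2^{-L^{O(1)}}$. Harnack's inequality for $\log(c_*/|a^2-\rho^2|)$ gives a lower bound of the same form on the disc of half the radius. By (\ref{w1}), $w_s'$ is holomorphic and bounded by $2^{L^{O(1)}}$ on that smaller disc. For $s=0$ the same conclusion is clear from the formula for $w_0$.

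Divide $[\gamma'\alpha,\gamma'\alpha']$ into polynomially many pieces, each of length at most a small constant times its distance from the singular points. By Cauchy's estimates, interpolation of $w_s'''$ at $k$ equally spaced nodes of a piece has error at most $2^{L^{O(1)}-k}$. Taking $k$ polynomial in $L$, rounding the values, and adding a bound for the error, we compute a rational piecewise polynomial $\tilde f$ with
\[
0\leq\tilde f-f'''\leq\zeta\qquad\text{on }[\alpha,\alpha'],
\]
for any prescribed $\zeta=2^{-L^{O(1)}}$.

\subsection*{2. Construction of $p$.}

Let $p(\alpha)$, $p'(\alpha)$, $p''(\alpha)$ be rationals that exceed $f(\alpha)+\eta$, $f'(\alpha)$, $f''(\alpha)$, respectively, by amounts in $[0,\zeta]$. Define $p\in C^2$ by $p'''=\tilde f$ on $[\alpha,\alpha']$ and $p'''=0$ beyond $\alpha'$. With $\zeta:=\eta/(1+\alpha')^3$, we have on $[\alpha,\alpha']$
\[
f+\eta\leq p\leq f+2\eta,\qquad p'\geq f',\qquad p''\geq f'',\qquad p'''\geq f''' .
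\]
By (\ref{w1}) and Proposition \ref{shape}, the functions $f'$, $f'''$ and $Tf'''+f''$ are nonnegative. Hence so are $p'$, $p'''$ and $Tp'''+p''$. Beyond $\alpha'$, $p''$ is a nonnegative constant and $p\geq\frac12$.

\subsection*{3. The three properties.}

Property 1 is clear for $s=1$ and was proved above for $s<1$. In both cases, for all $T\geq\alpha$,
\[
f(T)\leq p(T),\qquad\min\{p(T),\tfrac12\}\leq f(T)+2\eta .
\]
Property 2 follows from (\ref{feas}), since $\gamma\alpha\leq\arcsin s$ and $w_s(\gamma T)\leq f(T)$.

Under the hypothesis of property 3, we have $\dz{\ell(T)}\leq f(T)+4\eta$. Change $\theta$ by at most $4\eta$ so that (\ref{feas}) holds with the bound $\gamma'$. This moves the target by at most $8\pi\eta$. Since $d\leq\pi$, the new target is reached at time $T$ by a control $u$ with $|u|\leq\gamma'$ and $\int_0^T|u|\,dt\leq\pi$. The control $u/(1+\eta)$ is admissible. By the variation of constants formula, its final point differs from that of $u$ by at most $\pi\eta$. The total error is at most $9\pi\eta<\epsilon$. \qed

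\end{document}
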